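# Robust Almost-Sure and Limit-Sure Winning in Multi-Environment MDPs with Prefix-Independent Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-environment MDP (MEMDP), one policy has to succeed in each of $k$ MDPs over a common state space. Almost-sure reachability in MEMDPs is known to be PSPACE-complete, as are almost-sure Rabin and limit-sure parity objectives. We reduce almost-sure and limit-sure winning for arbitrary prefix-independent Borel objectives, which may differ between the environments, to questions about single MDPs. The reduction runs in polynomial space. As a consequence, both problems are PSPACE-complete when each environment has its own Boolean combination of Büchi and mean-payoff conditions, although winning may require infinite memory. For a prefix-independent objective shared by all environments, they are in PSPACE exactly when the almost-sure problem for a single MDP is. We also sharpen the lower bounds for reachability. The base of the running time $2^k\cdot\mathrm{poly}$ is optimal under the strong exponential time hypothesis, and policies may need $\binom{k}{\lfloor k/2\rfloor}$ memory states.

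## 1 Introduction

A Markov decision process (MDP) describes a controlled system with known stochastic dynamics. Often only a finite list of candidate dynamics is known. A multi-environment MDP (MEMDP) [14] collects these candidates, called environments. The agent observes the state but is not told which environment is active.

Van der Vegt, Jansen and Junges [17] proved that it is PSPACE-complete to decide whether one policy reaches a target almost surely in every environment. Their theorem has since been extended to almost-sure Rabin objectives [15] and to limit-sure parity objectives [6]. These results concern one $\omega$-regular objective that all environments share. They do not cover a long-run throughput requirement, or a controller whose correct eventual behavior depends on which fault is present. We therefore ask:

> *For which objectives, possibly a different one in each environment, can robust winning be decided in polynomial space?*

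Two features of the almost-sure results above are lost in this setting. The answer is no longer determined by which transitions have positive probability, and finite memory no longer suffices. Both fail already for two states and two environments (Example 1).

*Our approach.* We keep the recursion of [17] over the sets of environments that are consistent with the history. For each such set we construct polynomially large *local games*, each with a single environment. A greatest fixed point over these games gives the winning region.

The main step is to combine the local policies. The agent adopts one environment as a hypothesis and follows its local policy until a likelihood-ratio test rejects it. Almost surely, some hypothesis survives forever, but it need not be the true one. Survival nevertheless bounds the likelihood ratio, so almost-sure guarantees under the hypothesis carry over to the true environment. This argument uses only measurability and prefix-independence, and it remains valid against an opponent. For limit-sure winning, the agent may also discard an unlikely environment for good, which leads to a simpler local game.

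For the lower bounds, we use one environment per variable of a quantified circuit, plus one. The reduction in [17] uses one per clause.

**Related work.** Three lines of research are relevant.

*MEMDPs.* Raskin and Sankur [14] solved the qualitative parity problems for two environments. The work closest to ours is by Chatterjee, Doyen, Raskin and Sankur [6]. They characterize almost-sure parity by a fixed point over the individual environments, cycle through the corresponding policies, and obtain time $2^k\cdot\mathrm{poly}$. They remark, without a separate proof, that the characterization holds for every shared prefix-independent objective. The policy in their proof has finite memory and so cannot win Example 1. Our Theorem 1 proves their remark and extends it to different objectives per environment, to limit-sure winning, and to games.

Bordais and Raskin [4] approximate parity values by redirecting distinguishing state-action pairs to sinks and dropping environments of small posterior probability. Our limit-sure construction uses qualitative versions of both ideas.

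*POMDPs.* In partially observable MDPs, almost-sure co-Büchi [1] and limit-sure reachability [10] are undecidable. Our upper bounds thus cannot come from general POMDP algorithms.

*Learning and mean payoff.* The facts about likelihoods that we use are classical [12, 18]. Sunehag and Hutter [16] eliminate hypotheses by likelihood ratios to obtain asymptotically optimal agents. Křetínský, Pérez and Raskin [13] learn near-optimal mean payoff under parity constraints in MDPs with known supports. Our analysis of single MDPs adapts the flow technique of Brázdil et al. [5].

**Contributions.** We characterize almost-sure and limit-sure winning for all prefix-independent Borel objectives (Theorem 1). We derive PSPACE-completeness for environment-specific Boolean combinations of Büchi and mean-payoff conditions (Theorem 2), a general transfer theorem for shared objectives (Theorem 3), and PSPACE-completeness for turn-based games with conjunctions of Streett and mean-payoff conditions (Theorem 4). For reachability, we show that the base $2$ in the running time is conditionally optimal (Theorem 5). We also raise the memory lower bound from $2^{k/2}$ [17] to $\Omega(2^k/\sqrt k)$, against an upper bound of $2^k$ (Theorem 6).

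## 2 Problem Statement

We write $\mathit{Dist}(S)$ for the distributions over a finite set $S$, and $[n]=\{1,\dots,n\}$. Since our reduction tolerates an opponent, we include one in the model.

**Definition 1 (Multi-environment game, MEMDP).** A *multi-environment game* is a tuple $\mathcal N=\langle S,A,B,\{p_i\}_{i\in I}\rangle$ with finite sets $S$ of states and $I$ of environments. In state $s$, the agent and the opponent have finite nonempty action sets $A(s)$ and $B(s)$. A *move* at $s$ is a triple $(s,a,b)$ with $a\in A(s)$ and $b\in B(s)$, and $X$ is the set of all moves. Environment $i$ has the transition function $p_i\colon X\to\mathit{Dist}(S)$.

The game is *turn-based* if in every state one of the two action sets is a singleton. It is a *MEMDP* if every $B(s)$ is a singleton.

Let $k=|I|$, and let $\mathcal N_i$ be the game with the single environment $i$. An MDP is a MEMDP with one environment. Numbers in the input are rationals in binary, $N$ is the input size, and $p_{\min}$ is the least positive transition probability.

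A *history* is a sequence $h=s_0x_0s_1\dots s_n$ in which $x_t$ is a move at $s_t$. A *play* is an infinite such sequence, identified with $x_0x_1\dots\in X^\omega$. Policies $\sigma$ of the agent and $\tau$ of the opponent map histories to distributions over their available actions. In particular, past actions are visible to both. We write $\Pr^{\sigma,\tau}_{i,s}$ for the induced measure on plays from $s$ in environment $i$.

**Definition 2 (Objectives).** An *objective* is a Borel set $\varphi\subseteq X^\omega$ that is *prefix-independent*: $x\pi\in\varphi$ iff $\pi\in\varphi$, for all $x\in X$ and $\pi\in X^\omega$. A *formula* is a Boolean combination of the following atoms:

- $\mathrm{Inf}(Y)$ for $Y\subseteq X$: moves from $Y$ occur infinitely often.
- $\mathrm{MP}(r\bowtie\lambda)$ for $r\colon X\to\mathbb Q$, $\lambda\in\mathbb Q$ and ${\bowtie}\in\{\ge,>\}$: $\ \liminf_n\frac1n\sum_{t<n}r(x_t)\bowtie\lambda$.

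A formula is *conjunctive* if it is a conjunction of MP atoms and Streett pairs $\mathrm{Inf}(Y)\Rightarrow\mathrm{Inf}(Z)$.

Formulas express parity, Rabin and Muller conditions. By negation, they also express $\limsup$ mean-payoff conditions. Reachability becomes a conjunctive formula once the targets are made absorbing.

**Definition 3 (Winning).** Let $(\varphi_i)_{i\in I}$ be objectives and $J\subseteq I$. A policy $\sigma$ *wins with error $\varepsilon$* for $J$ from $s$ if
$$\Pr\nolimits^{\sigma,\tau}_{i,s}(\varphi_i)\ge1-\varepsilon\qquad\text{for all } i\in J\text{ and all }\tau .$$
The *almost-sure* region $\mathsf{AS}(J)$ consists of the states from which some policy wins with error $0$. The *limit-sure* region $\mathsf{LS}(J)$ consists of the states from which, for each $\varepsilon>0$, some policy wins with error $\varepsilon$.

We write $\mathsf{Win}$ for either mode. Note that $\mathsf{Win}(\emptyset)=S$, and that $K\subseteq J$ implies $\mathsf{Win}(J)\subseteq\mathsf{Win}(K)$.

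*Example 1.* Take a MEMDP with states $s_0,s_1$, actions $a_1,a_2$ and environments $1,2$. In environment $i$, from either state, action $a_i$ leads to $s_1$ with probability $2/3$ and the other action does so with probability $1/3$. The shared objective requires the $\liminf$ frequency of $s_1$ to be at least $2/3$. Example 2 shows that it can be won almost surely.

No finite-memory policy does so. Its products with the two environments have the same graph, and hence the same reachable bottom components. Such a component wins in environment $1$ only if it never uses $a_2$, and in environment $2$ only if it never uses $a_1$.

Moreover, lowering the success probability of $a_2$ in environment $2$ to $1/2$ makes the MEMDP losing without changing any support. ∎

> Given $\mathcal N$, objectives $(\varphi_i)_{i\in I}$ and a state $s$, the **Almost-Sure Problem** is to decide whether $s\in\mathsf{AS}(I)$. The **Limit-Sure Problem** is to decide whether $s\in\mathsf{LS}(I)$.

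Section 3 reduces both problems to single environments, and Section 4 determines their complexity.

## 3 A Reduction to Single-Environment Games

In this section, $\mathcal N$ is any multi-environment game and the $\varphi_i$ are any objectives. The lemmas are proved in Appendices A and B.

### 3.1 Beliefs and Likelihoods

As in [17], a transition $(x,s')$ updates a set $J$ of possible environments to
$$\mathsf{Up}(J,x,s')=\{i\in J\mid p_i(x)(s')>0\}.$$
The transition is *$J$-local* if this set is $J$. A history or play is $J$-local if all its transitions are.

Local transitions may still carry statistical information. We define the *likelihood* of a history and the set of moves that *distinguish* $i$ from $j$ by
$$L_i(s_0x_0\dots s_n)=\prod_{t<n}p_i(x_t)(s_{t+1}),\qquad D_{ij}=\{x\in X\mid p_i(x)\ne p_j(x)\}.$$

**Lemma 1.** Fix $\sigma$, $\tau$ and $s$, and write $P_i=\Pr^{\sigma,\tau}_{i,s}$. Let $i,j\in J\subseteq I$ and $c>0$.

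(a) Let $H$ be a prefix-closed set of histories on which $L_i\le cL_j$. Then $P_i(E)\le cP_j(E)$ for every Borel set $E$ of plays all of whose histories lie in $H$.

(b) With $P_i$-probability at most $1/c$, some history $h$ of the play satisfies $\sum_{l\in J}L_l(h)\ge c\,|J|\,L_i(h)$.

(c) $P_i$-almost surely, if the play belongs to $\mathrm{Inf}(D_{ij})$, then $L_j/L_i$ tends to $0$ along it.

### 3.2 Local Games

Fix a mode and a nonempty $J\subseteq I$. We describe $\mathsf{Win}(J)$ in terms of the regions $\mathsf{Win}(K)$ with $K\subsetneq J$. A set $W\subseteq S$ serves as a candidate for $\mathsf{Win}(J)$.

**Definition 4 (Safe move).** A move $x$ is *$W$-safe* if the following holds for every $s'\in S$. If $(x,s')$ is $J$-local, then $s'\in W$. Otherwise, $s'\in\mathsf{Win}(\mathsf{Up}(J,x,s'))$.

A local game has one environment, the states and actions of $\mathcal N$, and two additional absorbing sinks $\top$ and $\bot$. Every move that is not $W$-safe leads to $\bot$. The agent wins a play if it reaches $\top$, or if it avoids both sinks and satisfies a *local objective*.

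**Definition 5 (Almost-sure local games).** For $i\in J$, the game $\mathcal G_i(J,W)$ treats a safe move $x$ as follows. Every $J$-local transition $(x,s')$ keeps its probability $p_i(x)(s')$, and the remaining probability goes to $\top$. The local objective is
$$\psi_i=\bigcap_{j\in J}\bigl(\varphi_j\cup\mathrm{Inf}(D_{ij})\bigr).$$
In the almost-sure mode, $F_J(W)$ is the set of states in $S$ that are almost-sure winning in $\mathcal G_i(J,W)$ for every $i\in J$.

Under hypothesis $i$, the agent must therefore satisfy the objective of each environment that it distinguishes from $i$ only finitely often. This includes $i$ itself. If all environments share an objective $\varphi$, then $\psi_i=\varphi$.

**Definition 6 (Limit-sure local game).** A move is *informative* if it lies in $D_{ij}$ for some $i,j\in J$. In the game $\mathcal G(J,W)$, a safe informative move leads to $\top$. Any other safe move keeps the distribution on which all environments in $J$ agree. The local objective is $\bigcap_{j\in J}\varphi_j$.

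In the limit-sure mode, $F_J(W)$ is the set of states in $\bigcap_{j\in J}\mathsf{LS}(J\setminus\{j\})$ that are limit-sure winning in $\mathcal G(J,W)$.

Here a single safe experiment counts as a win. The fixed point ensures that the agent can keep playing the local game until it may discard an environment.

### 3.3 The Winning Region as a Fixed Point

The next two lemmas hold in both modes. The first says that $F_J$ loses no winning state.

**Lemma 2.** If $\mathsf{Win}(J)\subseteq W$, then $\mathsf{Win}(J)\subseteq F_J(W)$.

The second combines local policies into a robust one.

**Lemma 3.** If $W\subseteq F_J(W)$, then $W\subseteq\mathsf{Win}(J)$.

**Theorem 1.** Consider a multi-environment game with a prefix-independent Borel objective for each environment, and a nonempty $J\subseteq I$. In either mode, the sequence $W_0=S$, $W_{n+1}=W_n\cap F_J(W_n)$ stabilizes after at most $|S|$ steps, and its limit is $\mathsf{Win}(J)$.

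*Proof.* The sequence is decreasing, and by Lemma 2 every $W_n$ contains $\mathsf{Win}(J)$. The limit $W$ satisfies $W\subseteq F_J(W)$, so Lemma 3 gives the other inclusion. ∎

*Example 2.* In Example 1, take $J=\{1,2\}$ and $W=S$. All moves are safe, and always playing $a_i$ wins $\mathcal G_i(J,W)$. Hence $\mathsf{AS}(J)=S$.

Now let $\varphi_i$ instead require that eventually only $a_i$ is played. Although $\varphi_1\cap\varphi_2=\emptyset$, we have $D_{12}=X$ and so $\psi_i=\varphi_i$. The agent still wins almost surely. If we had $p_1=p_2$, both $\psi_i$ would be empty. ∎

## 4 Computational Complexity

We now turn Theorem 1 into complexity bounds.

**Theorem 2.** For MEMDPs with an arbitrary formula $\varphi_i$ for each environment, the almost-sure and the limit-sure problem are PSPACE-complete. For conjunctive formulas, both can also be decided in time $2^kN^{O(1)}$.

For a shared objective, we can say exactly when the PSPACE bound holds.

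**Theorem 3.** Let $\mathcal C$ be a class of prefix-independent Borel objectives with finite descriptions that remain valid on sub-MDPs, such as conditions on labels of moves. Consider MEMDPs whose environments share one objective from $\mathcal C$. Each of the two problems is in PSPACE if and only if the almost-sure problem for MDPs with objectives from $\mathcal C$ is in PSPACE. If the latter is in P, both can be decided in time $2^kN^{O(1)}$.

For conjunctive formulas, the bound also survives an opponent.

**Theorem 4.** For turn-based multi-environment games with a conjunctive formula for each environment, both problems are PSPACE-complete.

The upper bounds follow from Lemmas 4–7. Hardness is inherited from reachability [17, 6], and also follows from the sharper Lemma 8.

### 4.1 Deciding Robust Winning in PSPACE

**The recursion.** Algorithm 1 evaluates Theorem 1 depth-first.

```
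Algorithm 1: Solve(J), returns Win(J)
1  if J = ∅ then return S
2  for each K ≠ J of the form Up(J,x,s') or J \ {j} do
3      Win(K) ← Solve(K)
4  W ← S
5  while W ⊄ F_J(W) do W ← W ∩ F_J(W)
6  return W
```

**Lemma 4.** If the local games can be solved in polynomial space, Algorithm 1 computes $\mathsf{Win}(I)$ in polynomial space. If they can be solved in polynomial time, then with memoization it takes time $2^kN^{O(1)}$.

*Proof.* Correctness follows from Theorem 1 by induction on $|J|$. The stack holds at most $k+1$ calls. Each call stores at most $|X||S|+k$ results of recursive calls and solves at most $k(|S|+1)$ local games of polynomial size. With memoization, each of the $2^k$ sets $J$ is processed at most once. ∎

**Solving local MDPs.** An *end component* of an MDP is a nonempty set $C$ of moves whose successors are all states of moves in $C$, and whose transition graph is strongly connected. We call $C$ *good* if, from each of its states, a policy using only moves of $C$ satisfies the objective almost surely. The next lemma is standard. It is proved in Appendix C, together with Lemmas 6 and 7.

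**Lemma 5.** In an MDP with any objective, the almost-sure and limit-sure regions coincide. They consist of the states from which the good maximal end components can be reached almost surely.

Apart from the sinks, every end component of a local MDP is a sub-MDP of some $\mathcal N_i$. For a shared objective $\varphi$, every local objective is $\varphi$. Lemmas 4 and 5 therefore give the upper bounds in Theorem 3. The converse direction is the case $k=1$, using Lemma 5 for the limit-sure mode.

If the $\varphi_i$ are formulas, the local objectives are formulas of polynomial size. If the $\varphi_i$ are conjunctive, the local objectives are conjunctions of polynomially many clauses of the forms
$$\mathrm{Inf}(Y)\Rightarrow\mathrm{Inf}(Z)\qquad\text{and}\qquad\mathrm{Inf}(D)\vee\mathrm{MP}(r\bowtie\lambda),\tag{1}$$
where $D$ may be empty.

**Lemma 6.** Whether an end component is good for a formula can be decided in polynomial space. For a conjunction of clauses (1), polynomial time suffices.

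Lemmas 4–6 give the upper bounds in Theorem 2. For Theorem 4, we combine Lemma 4 with the following statement.

**Lemma 7.** Turn-based local games whose local objective is a conjunction of clauses (1) can be solved in polynomial space, in both modes.

### 4.2 Hardness with One Environment per Variable

For the lower bounds we return to the problem of [17], a MEMDP with a shared reachability objective. *Acyclic* means that the only cycles are the loops of absorbing states.

**Lemma 8.** Let $\Psi=Q_1v_1\dots Q_nv_n\,\Phi$ be a quantified Boolean circuit. One can construct in polynomial time an acyclic MEMDP with $n+1$ environments, two actions and a reachability objective such that the following holds. If $\Psi$ is true, the initial state is almost-sure winning. If $\Psi$ is false, it is not limit-sure winning.

We assume that $\Phi$ has fan-in two and negations only at its inputs. The environments are $0,\dots,n$. There are two absorbing states, *fail* and the target *goal*. The remaining states form three parts.

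1. *Assignment.* The states are pairs $(i,c)$, starting from $(1,0)$. For $i\le n$, a bit $z_i$ is chosen by the agent if $Q_i=\exists$, and by a fair coin otherwise. The next state is $(i+1,c+z_i)$, except that $z_i=1$ leads to *goal* in environment $i$. From $(n+1,c)$ the play moves to $(\gamma,c)$, where $\gamma$ is the output gate.

2. *Evaluation.* In state $(\gamma,c)$, the gate $\gamma$ is replaced by one of its inputs. The agent chooses at an OR gate, and a fair coin chooses at an AND gate. On reaching a literal $\ell$, the play moves to $(\ell,1,c)$.

3. *Replay.* In state $(\ell,i,d)$ with $i\le n$, the agent declares a bit $y_i$. The play goes to *fail* if $v_i=y_i$ falsifies $\ell$, if $y_i>d$, or if $y_i=1$ and the environment is $i$. Otherwise it goes to $(\ell,i+1,d-y_i)$. From $(\ell,n+1,d)$ it goes to *goal* if $d=0$, and to *fail* otherwise.

After the first part, the possible environments are $0$ and those $i$ with $z_i=0$. The agent can safely declare $y_i=1$ only if $z_i=1$, and the counter then forces $y=z$. Replacing negation by counting follows Berkowitz's idea for slice functions [3]. Appendix D verifies the construction.

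The strong exponential time hypothesis (SETH) [11] states that for each $\delta>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.

**Theorem 5.** Consider almost-sure or limit-sure reachability in acyclic MEMDPs with two actions.

(a) An algorithm with running time $2^{(1-\delta)k}N^{O(1)}$ for some $\delta>0$ would refute SETH.

(b) A deterministic algorithm with running time $2^kN^{O(1)}/\beta(k)$ for a superpolynomial $\beta$ would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

*Proof.* Apply Lemma 8 with only existential quantifiers. In case (a), circuit satisfiability is solved in time $2^{(1-\delta)n}(n+|\Phi|)^{O(1)}$, contradicting SETH.

For (b) we use a theorem of Williams [19]: if $\beta'$ is superpolynomial and, for every $c$, satisfiability of circuits with $n$ inputs and $n^c$ gates is decidable in time $2^n\mathrm{poly}(n^c)/\beta'(n)$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. The reduction gives such an algorithm with $\beta'(n)=\beta(n+1)$. ∎

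### 4.3 Policy Problem

A finite-state controller (FSC) has finitely many memory states. It chooses an action from the current state and memory state, and updates its memory from the observed step. Both choices may be randomized.

By Example 1, FSCs do not suffice for mean payoff. For almost-sure reachability, it suffices to remember the set of possible environments, which takes at most $2^k$ memory states [17, 15]. The replay gadget shows that this is optimal up to a factor $O(\sqrt k)$.

**Theorem 6.** For every $k\ge2$ there is an acyclic MEMDP with $k$ environments, two actions and $O(k^2)$ states in which a target can be reached almost surely, but only by FSCs with at least $\binom{k}{\lfloor k/2\rfloor}$ memory states.

The assignments of weight $\lfloor k/2\rfloor$ form an antichain, and the agent must tell all of them apart. Fijalkow and Horn [7] use such an antichain for generalized reachability games. The proof is in Appendix D.

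## 5 Conclusion

Qualitative winning in MEMDPs reduces in polynomial space to single environments for all prefix-independent Borel objectives, even when the environments have different objectives. This gives PSPACE-completeness for Boolean combinations of Büchi and mean-payoff conditions. For almost-sure reachability, the exponential dependence on the number of environments has base $2$, unconditionally for memory and under SETH for time. We leave open the remaining factor $O(\sqrt k)$ in the memory bound.

## A Proof of Lemma 1

For a history $h$ from $s$ we have $P_i(h)=w(h)L_i(h)$. Here $w(h)$ is the product of the action probabilities along $h$, which does not depend on $i$.

(a) Let $[H]$ be the closed set of plays all of whose histories lie in $H$. For the cylinder $U$ of a history $g$,
$$P_i(U\cap[H])=\lim_{n\to\infty}\ \sum_{\substack{h\in H\text{ of length }n\\ h\text{ extends }g}}P_i(h)\ \le\ c\,P_j(U\cap[H]).$$
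Every open set is a countable disjoint union of cylinders, so the inequality holds for open $U$. By outer regularity of the finite measure $P_j(\cdot\cap[H])$, it holds for every Borel set $U$.

(b) The minimal histories that satisfy the inequality have disjoint cylinders. Each satisfies $P_i(h)\le\frac{1}{c|J|}\sum_{l\in J}P_l(h)$. Summing over them gives at most $1/c$.

(c) By Cauchy–Schwarz and finiteness of $X$, there is $\rho\in(0,1)$ with $\sum_{s'}\sqrt{p_i(x)(s')\,p_j(x)(s')}\le\rho$ for all $x\in D_{ij}$. Let $h_t$ be the history after $t$ steps, and let $n_t$ count its moves from $D_{ij}$. Put
$$M_t=\rho^{-n_t}\sqrt{L_j(h_t)/L_i(h_t)}.$$
Under $P_i$, a move outside $D_{ij}$ leaves $M_t$ unchanged. A move in $D_{ij}$ multiplies it by a factor of conditional expectation at most $1$. So $M_t$ is a nonnegative supermartingale, and is almost surely bounded. If $n_t\to\infty$, then $L_j(h_t)/L_i(h_t)=\rho^{2n_t}M_t^2\to0$. ∎

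## B Proofs Regarding Local Games

We identify policies in a local game with policies in $\mathcal N$, extending them arbitrarily where necessary. The play of $\mathcal G_i(J,W)$ is then distributed as the play of $\mathcal N_i$, cut off at the first step that is redirected to a sink. The same holds for $\mathcal G(J,W)$ and $\mathcal N_i$, for every $i\in J$. Throughout, "safe" means $W$-safe.

### B.1 Proof of Lemma 2

Assume $\mathsf{Win}(J)\subseteq W$. Every unsafe move $x$ then has a *bad successor*: a state $s'$ such that $K=\mathsf{Up}(J,x,s')$ is nonempty and $s'\notin\mathsf{Win}(K)$.

**Almost-sure mode.** Let $\sigma$ win with error $0$ for $J$ from $s$. Fix $i\in J$ and $\tau$. We show that $\sigma$ wins $\mathcal G_i(J,W)$ almost surely against $\tau$.

Suppose first that $\bot$ is reached with positive probability. Then some $J$-local history $h$ followed by an unsafe move $x$ has positive probability. Let $s'$ be a bad successor of $x$, with set $K$. The history $hxs'$ has positive probability in every environment of $K$. Since $s'\notin\mathsf{AS}(K)$, the continuation of $\sigma$ after $hxs'$ fails with positive probability in some $j\in K$ against some $\tau'$. Let the opponent follow $\tau$ and switch to $\tau'$ after $hxs'$. By prefix-independence, $\sigma$ violates $\varphi_j$ with positive probability in environment $j$, a contradiction.

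Suppose next that, with positive probability, the play avoids both sinks and violates $\psi_i$. Then there are $j\in J$ and $n\in\mathbb N$ such that the following event $E$ has positive probability in environment $i$: the play is $J$-local, violates $\varphi_j$, and contains at most $n$ moves from $D_{ij}$. On $J$-local histories with at most $n$ such moves, $L_i\le p_{\min}^{-n}L_j$. By Lemma 1(a), $E$ has positive probability in environment $j$, again a contradiction.

**Limit-sure mode.** Let $s\in\mathsf{LS}(J)$. Then $s\in\mathsf{LS}(J\setminus\{j\})$ for all $j$, so it remains to win $\mathcal G(J,W)$.

There are finitely many pairs $(K,s')$ with $K\subseteq J$ and $s'\notin\mathsf{LS}(K)$. Hence there is $\eta>0$ such that, for each of them, no policy wins with error $\eta$ for $K$ from $s'$. Let $\sigma$ win with error $\varepsilon$ for $J$ from $s$, and fix $\tau$.

Let $u$ be the probability of reaching $\bot$. It is the total probability of the sequences $hx$ in which $h$ has only safe, non-informative moves and $x$ is unsafe. These sequences describe disjoint events, and each has the same probability in all environments of $J$.

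For each such $hx$, choose a bad successor $s'$ with set $K$. Then choose $j\in K$ and an opponent policy against which the continuation of $\sigma$ after $hxs'$ fails in $j$ with probability at least $\eta$. Let $\tau^*$ follow $\tau$ and switch to the chosen policy after each $hxs'$. Each $hx$ contributes at least $p_{\min}\eta$ times its own probability to the failure probability in its chosen environment. Thus
$$|J|\,\varepsilon\ \ge\ \sum_{j\in J}\Pr\nolimits^{\sigma,\tau^*}_{j,s}(\neg\varphi_j)\ \ge\ u\,p_{\min}\,\eta .$$

On the plays that avoid both sinks, the local game agrees with every $\mathcal N_j$, $j\in J$. So for each $j$, such plays violate $\varphi_j$ with probability at most $\varepsilon$. Altogether, $\sigma$ loses the local game with probability at most $|J|\varepsilon\,(1+1/(p_{\min}\eta))$. This bound is independent of $\tau$ and tends to $0$ with $\varepsilon$. ∎

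### B.2 Proof of Lemma 3

Assume $W\subseteq F_J(W)$, and start in a state of $W$. In each mode we construct a policy that works in rounds. It acts arbitrarily wherever the instructions below do not apply.

**Almost-sure mode.** For $i\in J$ and $s\in W$, let $\sigma_{i,s}$ win $\mathcal G_i(J,W)$ almost surely from $s$. Each round has a *hypothesis*, and the hypotheses cycle through $J$. A round with hypothesis $i$ that starts in $s$ applies $\sigma_{i,s}$ to the history $g$ since the start of the round. After each transition $(x,s')$, the policy extends $g$ and applies the following rules.

1. If $K=\mathsf{Up}(J,x,s')\ne J$, switch permanently to a policy that wins with error $0$ for $K$ from $s'$.
2. Otherwise, if $\sum_{j\in J}L_j(g)\ge2|J|L_i(g)$, start the next round in $s'$.

Fix the true environment $e\in J$ and an opponent policy $\tau$. We show that $\varphi_e$ holds almost surely.

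*All moves within rounds are safe.* Consider a round with hypothesis $i$ that starts in $s\in W$. Under $\sigma_{i,s}$ and the continuation of $\tau$, a $J$-local history followed by a move has positive probability in $e$ iff it has positive probability in $i$. Since $\sigma_{i,s}$ avoids $\bot$, almost surely every move in the round is safe. By induction, all rounds start in $W$. Whenever rule 1 applies, we have $e\in K$ and $s'\in\mathsf{AS}(K)$, so $\varphi_e$ then holds almost surely.

*There are finitely many rounds.* By Lemma 1(b), a round with hypothesis $e$ is followed by another round with conditional probability at most $1/2$. Every $|J|$-th round has this hypothesis. So infinitely many rounds occur with probability $0$.

*An infinite round satisfies $\varphi_e$.* Fix a history of positive probability after which a round starts, say in $s$ with hypothesis $i$. There are countably many such histories, so it suffices to treat one. Let $P_e$ and $P_i$ be the measures from $s$ under $\sigma_{i,s}$ and the continuation of $\tau$. Let $E$ be the set of plays on which neither rule ever applies. On $E$, the conditional law of the remaining play agrees with $P_e$.

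All histories of plays in $E$ satisfy
$$L_e\le2|J|\,L_i.\tag{2}$$
Plays in $E$ are $J$-local, so they are not redirected to $\top$. As $\sigma_{i,s}$ wins the local game, $P_i(E\setminus\psi_i)=0$. By (2) and Lemma 1(a), also $P_e(E\setminus\psi_i)=0$.

By Lemma 1(c), $L_i/L_e\to0$ on $P_e$-almost every play in $\mathrm{Inf}(D_{ie})$. This is incompatible with (2), so $P_e(E\cap\mathrm{Inf}(D_{ie}))=0$. Since $\psi_i\subseteq\varphi_e\cup\mathrm{Inf}(D_{ie})$, we get $P_e(E\setminus\varphi_e)=0$. Prefix-independence extends this to the whole play.

**Limit-sure mode.** Fix $\varepsilon\in(0,1)$. Round $m=1,2,\dots$ starts in a state of $W$ and follows a policy that wins $\mathcal G(J,W)$ from there with error $\varepsilon2^{-m}$. If an unsafe move occurs, the policy gives up. Otherwise the round ends with its first informative move $x$, if there is one. Let $s'$ be the successor, and let $h$ be the entire history up to $s'$.

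1. If $K=\mathsf{Up}(J,x,s')\ne J$, switch permanently to a policy that wins with error $\varepsilon$ for $K$ from $s'$.
2. Otherwise, if some $j\in J$ satisfies $\sum_{l\in J}L_l(h)\ge|J|L_j(h)/\varepsilon$, *discard* one such $j$. Switch permanently to a policy that wins with error $\varepsilon$ for $J\setminus\{j\}$ from $s'$.
3. Otherwise, start the next round in $s'$.

These instructions can be followed because $x$ is safe. In the first case $s'\in\mathsf{LS}(K)$. In the other two, $s'\in W\subseteq\bigcap_{j\in J}\mathsf{LS}(J\setminus\{j\})$.

Fix $e\in J$ and $\tau$. Every informative move lies in $D_{ej}$ for some $j\in J$. So a play with infinitely many rounds belongs to $\mathrm{Inf}(D_{ej})$ for some $j$. By Lemma 1(c), almost every such play has $L_j/L_e\to0$, which would trigger rule 2. Hence there are almost surely finitely many rounds.

Up to a null set, $\varphi_e$ can therefore fail in only three ways.

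- Some round plays an unsafe move, or lasts forever and violates $\varphi_e$. This has probability at most $\sum_m\varepsilon2^{-m}=\varepsilon$.
- Environment $e$ is discarded. By Lemma 1(b), this has probability at most $\varepsilon$.
- The agent switches to a policy for a set containing $e$, and that policy fails. This has probability at most $\varepsilon$.

The policy thus wins with error $3\varepsilon$ for $J$. ∎

## C Proofs Regarding Single Environments

We use the following published results on finite models with one environment.

- **(F1)** [2, Ch. 10] In an MDP, the moves played infinitely often almost surely form an end component. Maximal reachability probabilities are attained. Maximal end components (MECs) and almost-sure reachability regions are computable in polynomial time.
- **(F2)** [8] In a turn-based game with a prefix-independent Borel objective, every limit-sure winning state is almost-sure winning.
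- **(F3)** [9] Let $\theta$ be a bounded, Borel, prefix-independent payoff. Suppose that $\theta(\pi)\le\max\{\theta(\pi_1),\theta(\pi_2)\}$ whenever $\pi$ is an interleaving of two infinite sequences $\pi_1$ and $\pi_2$. Then every turn-based game with payoff $\theta$ has a value, and the maximizer has a memoryless deterministic optimal policy.

### C.1 Proof of Lemma 5

If the good MECs can be reached almost surely, the agent reaches one and then wins inside it.

Conversely, suppose that under some policy, with positive probability, the play satisfies the objective $\varphi$ and eventually uses only moves of the MEC $C$. Condition on a suitable history, and replace all later moves outside $C$ by moves in $C$. This gives a policy in the sub-MDP $C$ that satisfies $\varphi$ with positive probability.

By Lévy's zero-one law, the conditional probability of $\varphi$ is arbitrarily close to $1$ after suitable histories. There are finitely many states and $\varphi$ is prefix-independent, so some state is limit-sure winning within $C$. By (F2) it is almost-sure winning within $C$. It can be reached almost surely from every state of $C$, so $C$ is good.

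By (F1), the probability of $\varphi$ under any policy is therefore at most the maximal probability of reaching a good MEC. From a limit-sure winning state, this maximum is $1$ and is attained. ∎

### C.2 Proof of Lemma 6

Let $p$ be the transition function. A *flow* of an end component $C'$ is a distribution $f$ on $C'$ such that
$$\sum_{x\text{ at }s}f(x)=\sum_xf(x)\,p(x)(s)\qquad\text{for all states }s.$$
For a nonempty compact set $\Lambda$ of flows of $C'$, we evaluate formulas on the pair $(C',\Lambda)$. The atom $\mathrm{Inf}(Y)$ is true iff $C'\cap Y\neq\emptyset$. The atom $\mathrm{MP}(r\bowtie\lambda)$ is true iff $\min_{f\in\Lambda}r\cdot f\bowtie\lambda$. A *witness* in $C$ is a pair that satisfies the formula, with $C'\subseteq C$ and $\Lambda$ finite.

*A good component has a witness.* Take a policy that wins almost surely within $C$. Almost surely, the moves played infinitely often form an end component $C'\subseteq C$. For each state $s$, the sum $\sum_{t<n}\bigl(\mathbf 1[s_{t+1}=s]-p(x_t)(s)\bigr)$ is a martingale with bounded increments, and so is almost surely $o(n)$. Hence the set $\Lambda$ of limit points of the empirical move frequencies almost surely consists of flows of $C'$.

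Such a play and its pair $(C',\Lambda)$ satisfy the same atoms. Take a winning play of this kind. Keeping one arbitrary element of $\Lambda$ and one minimizer for each MP atom preserves all truth values and gives a witness.

*A component with a witness is good.* Let $(C',\{f_0,\dots,f_{m-1}\})$ be a witness. The agent first reaches $C'$ almost surely within $C$. Let $f^+$ be the stationary move distribution of the uniform policy on $C'$. It is a flow that is positive on all of $C'$. So is
$$\hat f_n=(1-\tfrac1n)f_{n\bmod m}+\tfrac1nf^+\qquad(n\ge1).$$
Let $\sigma_n$ choose the moves at each state with probabilities proportional to $\hat f_n$. It induces an irreducible Markov chain on $C'$ with stationary distribution $\hat f_n$.

By the ergodic theorem, there is $t_n\ge1$ with the following property. From each state of $C'$, with probability at least $1-2^{-n}$, for all $t\ge t_n$ the frequencies over the first $t$ steps of $\sigma_n$ are positive on $C'$ and within $1/n$ of $\hat f_n$.

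In phase $n$, the agent follows $\sigma_n$ for $T_n=n(t_n+t_{n+1}+T_1+\dots+T_{n-1})$ steps. By Borel–Cantelli, almost surely all but finitely many phases have the stated property. Then exactly the moves of $C'$ occur infinitely often. Moreover, for large $n$, the overall frequency vector is

- within $O(1/n)$ of $f_{n\bmod m}$ at the end of phase $n$ and during the next $t_{n+1}$ steps, and
- within $O(1/n)$ of a convex combination of $f_{n\bmod m}$ and $f_{(n+1)\bmod m}$ during the rest of phase $n+1$.

So its limit points include $f_0,\dots,f_{m-1}$ and lie in their convex hull. The play therefore satisfies the same atoms as the witness.

*Arbitrary formulas.* Enumerate all end components $C'\subseteq C$, and all truth assignments to the MP atoms that satisfy the formula together with $C'$. For each, we ask for one flow, plus one further flow per false atom. All these flows must satisfy the inequalities of the true atoms, and the flow of a false atom must violate that atom's inequality. This is a polynomial-size system of strict and non-strict linear constraints, whose feasibility is decidable in polynomial time. The enumeration takes polynomial space.

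*Conjunctions of clauses (1).* Suppose that some Streett clause has $C\cap Y\ne\emptyset$ and $C\cap Z=\emptyset$. Then every witness avoids $Y$, and we recurse on the MECs of $C\setminus Y$.

Otherwise, consider the MP atoms of the clauses with $D\cap C=\emptyset$. If one flow $f$ of $C$ satisfies all of them, then $(C,\{f\})$ is a witness. If not, there is no witness, since any flow in a witness would be such an $f$.

The recursion has depth at most $|C|$, and the components at each depth are disjoint. It thus takes polynomial time. ∎

### C.3 Proof of Lemma 7

We first absorb the sinks into the formula. Give the sink loops reward $0$, add the loop of $\top$ to every set $Z$ and $D$, and add a Streett clause that forbids taking the loop of $\bot$ infinitely often. The winning condition is now a conjunction $\psi$ of clauses (1).

Each clause is preserved under interleaving two infinite sequences that satisfy it. If one of them uses $Z$, respectively $D$, infinitely often, so does the interleaving. Otherwise, for a Streett clause, both use $Y$ finitely often, and so does the interleaving. For the other kind of clause, both satisfy the MP atom. Each prefix average of the interleaving is a convex combination of prefix averages of the two sequences, over prefixes whose lengths tend to infinity. Its $\liminf$ is thus at least the smaller of the two $\liminf$s.

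So (F3) applies to the opponent's payoff $1-\mathbf 1_\psi$. A state is therefore limit-sure winning iff it is so in every MDP obtained by fixing a memoryless deterministic opponent policy. By (F2), the same states are almost-sure winning. We enumerate these policies in polynomial space and apply Lemmas 5 and 6. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Lemma 8

The construction is acyclic and takes polynomial time.

Suppose that $\Psi$ is true. The agent follows a winning strategy of the existential player, so a completed assignment $z$ satisfies $\Phi$. It then chooses true inputs at OR gates, so the literal $\ell$ is true under $z$. Finally it declares $y=z$. In environment $i\ge1$, either $z_i=1$ and *goal* was reached in the first part, or $y_i=z_i=0$ and the replay succeeds. In environment $0$, the replay always succeeds.

Suppose that $\Psi$ is false, and consider first a deterministic policy. In environment $0$, fix the coin outcomes according to a winning strategy of the universal player, and then choose false inputs at AND gates. The resulting history has probability at least $\kappa=2^{-(n+|\Phi|)}$. It ends with an assignment $z$ and a literal $\ell$ that is false under $z$.

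If the ensuing replay fails in environment $0$, the policy fails there with probability at least $\kappa$. Otherwise the declared vector $y$ satisfies $\ell$ and has as many ones as $z$. Then $y\ne z$, so some $i$ has $y_i=1$ and $z_i=0$. Since $z_i=0$, the history up to the declaration of $y_i$ has the same probability in environment $i$, where it leads to *fail*.

Thus, for every deterministic policy, the failure probabilities sum to at least $\kappa$ over the environments. The horizon is finite, so a randomized policy is a mixture of deterministic ones, with weights that do not depend on the environment. Every policy therefore fails in some environment with probability at least $\kappa/(n+1)$. ∎

### D.2 Proof of Theorem 6

Let $c^*=\lfloor k/2\rfloor$. Take the construction of Section 4.2 with $n=k$ and only universal quantifiers. Remove environment $0$, the evaluation part, and the literal together with its test. From $(k+1,c)$, go to *goal* if $c\ne c^*$, and start the replay with counter $c^*$ otherwise. This MEMDP has $k$ environments and $O(k^2)$ states, and declaring $y=z$ wins.

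Consider an almost-surely winning FSC. Each assignment $z$ of weight $c^*$ leads to the state $s^*=(k+1,c^*)$, and has positive probability in exactly the environments $i$ with $z_i=0$. Choose a memory state $q_z$ that the FSC holds with positive probability on arriving at $s^*$ after $z$. Given the history, this probability does not depend on the environment.

Suppose that $q_z=q_{z'}$ for some $z\ne z'$. From $s^*$ with this memory state, the FSC wins almost surely in every environment of
$$U=\{i\in[k]\mid z_i=0\text{ or }z'_i=0\},\qquad |U|>k-c^*.$$
Take a declaration $y$ that leads to *goal* with positive probability in one of these environments. It has $c^*$ ones, so $y_i=1$ for some $i\in U$. In environment $i$, the FSC declares $y_1,\dots,y_i$ with the same positive probability and then reaches *fail*, a contradiction.

Hence the $\binom{k}{\lfloor k/2\rfloor}$ memory states $q_z$ are distinct. ∎
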